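# Prior variance and the best contraction rate of logistic Gaussian process priors at densities with jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $\log^2 n$, the best Hellinger contraction rate that a logistic Gaussian process prior can have uniformly over a ball of bounded log-densities of bounded variation on $[0,1]^d$. Suppose the process has continuous paths and pointwise standard deviation at most $\sigma$, where $\sigma\ge2$, and is otherwise arbitrary and free to depend on $n$. Then the best rate is
$$\max\{(n\sigma)^{-1/(2d+2)},\ n^{-1/(2d+1)}\}.$$
In particular, no such prior is minimax when $d\ge2$. The lower bound keeps its exponent for mixtures of polynomially many Gaussian priors. It follows that the hierarchical priors of Tokdar and Ghosh (2007), with continuous mean and a stretched exponential tail for the smoothing parameter, cannot improve on the exponent $1/(2d+2)$, whatever the base kernel. A fixed exponential kernel attains this exponent.

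*Keywords:* Gaussian process; Logistic transformation; Bounded variation; Posterior contraction; Lower bound; Log-concave measure

## 1. Introduction

Logistic Gaussian process priors go back to Leonard (1978) and Lenk (1988). Tokdar and Ghosh (2007) proved their posterior consistency, working with a randomly rescaled kernel of bounded variance. They noted that their results reach beyond continuous densities, to finite mixtures involving uniform densities on subintervals. For Hölder densities, van der Vaart and van Zanten (2008, 2009) later turned consistency into optimal or nearly optimal rates.

In this paper we ask how far consistency at densities with jumps can be strengthened when the prior is chosen as well as possible. The natural class is that of bounded log-densities of bounded variation. The answer is governed by the bound on the pointwise variance, which Tokdar and Ghosh impose as a regularity condition. With variance at most $\sigma^2$, $\sigma\ge2$, the best uniform Hellinger rate over a ball of this class is, up to a factor $\log^2n$,
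$$r_n(\sigma)=\max\{(n\sigma)^{-1/(2d+2)},\ n^{-1/(2d+1)}\}.\tag{1}$$
Thus a standard deviation $\sigma$ is worth a factor $\sigma$ in the sample size until $\sigma=n^{1/(2d+1)}$, and nothing more afterwards.

Two kinds of lower bounds are close to ours. Castillo (2008) obtains bounds from the concentration function of a given Gaussian prior. Agapiou and Wang (2024) and Giordano et al. (2022) treat all centered Gaussian priors at once in the white noise model, where the posterior mean is linear in the data. There, Gaussian priors cannot improve on the linear minimax rate, however large their variance. Density estimation has no such linearity, and (1) shows that the variance does matter. We know of no earlier bound of this kind for all Gaussian priors in density estimation.

On the positive side, Agapiou et al. (2021) and Giordano (2023) obtain fast rates at spatially inhomogeneous functions from rescaled Laplace wavelet priors. Our upper bound makes a Gaussian prior imitate one of these.

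Section 2 describes the priors, and Section 3 collects the published tools. In Section 4, Theorem 4.2 bounds the number of places where a posterior can respond to extra observations. Theorem 4.3 deduces the lower bound, and Theorem 4.4 applies it to the priors of Tokdar and Ghosh. Section 5 gives the matching upper bounds. The proof of Theorem 4.2 is in the Appendix.

## 2. Logistic Gaussian process priors with a variance bound

Let $I=[0,1]^d$ and $f_w=e^w/\int_Ie^w$. For $1\le\sigma\le\infty$, let $\mathscr G(\sigma)$ be the set of laws of $f_W$, where $W$ is a Gaussian process on $I$ with continuous paths, arbitrary mean, and
$$\sup_{x\in I}\operatorname{Var}W(x)\le\sigma^2 .$$
Let $\mathscr G_L(\sigma)$ be the set of mixtures of at most $L$ members of $\mathscr G(\sigma)$, with arbitrary weights.

The priors of Tokdar and Ghosh (2007) are the laws of $f_W$ with
$$W(x)=\mu(x)+W_0(\beta x),\qquad\beta\sim H.\tag{2}$$
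Here $W_0$ is a centered Gaussian process on $[0,\infty)^d$, independent of $\beta\in[0,\infty)^d$, and $\beta x$ is the coordinatewise product. We take $\mu$ continuous and assume the following.

(A1) $\sup_x\operatorname{Var}W_0(x)<\infty$.

(A2) $\operatorname{Var}(W_0(x)-W_0(y))\le C|x-y|^{2\kappa_1}$ for some $C,\kappa_1>0$.

(T) $H(\max_j\beta_j>u)\le\exp(-u^{\kappa_2})$ for some $\kappa_2>0$ and all large $u$.

These conditions follow from those under which they obtain strong consistency. They also hold for the adaptive squared exponential prior with gamma rescaling of van der Vaart and van Zanten (2009).

True log-densities will belong to the space $BV$ of bounded functions of bounded variation. Its norm is $\|w\|_\infty+\mathrm{TV}(w)$, where $\mathrm{TV}(w)$ is the total variation of the distributional gradient in the interior of $I$. This is a Banach algebra. A *ball* of $BV$ may have any center and any positive radius.

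## 3. Basics of contraction and log-concavity

For nonnegative integrable functions put $h(f,g)=\|\sqrt f-\sqrt g\|_2$. Write $K(\cdot,\cdot)$ for the Kullback–Leibler divergence. With $X_1,\dots,X_n$ drawn independently from $f_w$, put
$$a_n(\Pi,w,\varepsilon)=E\,\Pi\big(f:h(f,f_w)\le\varepsilon\mid X_1,\dots,X_n\big).$$

**Definition** (*uniform contraction*). Priors $\Pi_n$ contract at rate $\varepsilon_n$ on $\mathscr B\subset BV$ if $\inf_{w\in\mathscr B}a_n(\Pi_n,w,C\varepsilon_n)\to1$ for some $C$.

Our upper bounds use Theorem 2.1 of Ghosal et al. (2000) in the following form. Its proof is uniform in the true density.

**Theorem 3.1.** *Let $\Pi_n$ be priors on parameters indexing densities $f$, and let $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$. Suppose there are a constant $C$ and parameter sets $F_n$ such that, for large $n$,*

(a) $\Pi_n\big(K(f_w,f)\le\varepsilon_n^2,\ \int f_w\log^2(f_w/f)\le\varepsilon_n^2\big)\ge e^{-n\varepsilon_n^2}$ *for all* $w\in\mathscr B$;

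(b) $\Pi_n(F_n^c)\le e^{-5n\varepsilon_n^2}$;

(c) *the densities indexed by $F_n$ are covered by $e^{Cn\varepsilon_n^2}$ Hellinger balls of radius $C\varepsilon_n$.*

*Then $\Pi_n$ contracts at rate $\varepsilon_n$ on $\mathscr B$, and the expected posterior mass of $F_n^c$ tends to zero uniformly on $\mathscr B$.*

Our lower bounds use a transport inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017).

**Theorem 3.2.** *Let $Q$ be a probability on a Euclidean space with density proportional to $e^{-V}$, where $V$ is smooth and convex and $E_Q|\nabla V|^2<\infty$. For every probability $R\ll Q$ there is a coupling of $z\sim Q$ and $z'\sim R$ with*
$$E\big[V(z')-V(z)-\langle\nabla V(z),z'-z\rangle\big]\le K(R,Q).$$

We also use two standard facts about a real variable $U$ with a log-concave law (Borell, 1974; Carbery and Wright, 2001). With $\|U\|=(EU^2)^{1/2}>0$ and a universal $c_0\in(0,1)$,
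$$E\exp(c_0|U|/\|U\|)\le2,\qquad\Pr(|U|\le c_0\|U\|)\le1/4.\tag{3}$$
They apply to affine functions of a log-concave vector.

## 4. Lower bounds for logistic Gaussian process priors

We begin with a process of finite rank, $W(x)=\mu(x)+\langle\phi(x),\xi\rangle$. Here $\xi$ is a standard normal vector, $\mu$ and $\phi$ are continuous, and $|\phi(x)|\le\sigma$ with $1\le\sigma<\infty$.

We remove the normalization by adding a free constant, a device familiar from Silverman (1982). Put $z=(\xi,z_0)$, $\psi=(\phi,1)$ and $v(x)=\mu(x)+\langle\psi(x),z\rangle$. Given $x_1,\dots,x_n$, the *extended posterior* $Q$ has density proportional to $e^{-V}$, where
$$V(z)=\tfrac12|\xi|^2-\sum_{i=1}^nv(x_i)+n\int_Ie^v.\tag{4}$$
The function $V$ is convex. Change variables from $z_0$ to $T=\int e^v$. This shows that under $Q$ the vector $\xi$ has its posterior law, $T$ is an independent gamma variable with shape and rate $n$, and $e^v=Tf_W$. Since $|\nabla V|$ is bounded by a multiple of $1+|\xi|+T$, Theorem 3.2 applies.

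**Theorem 4.1.** *Let $\chi(u)=e^u-1-u$. For every $R\ll Q$ there is a coupling of $z\sim Q$ and $z'\sim R$ such that*
$$\tfrac12E|\xi'-\xi|^2+n\int_IE\big[e^v\chi(v'-v)\big]\le K(R,Q),\tag{5}$$
$$\|E_Qe^{v/2}-E_Re^{v/2}\|_2^2\le E\,h^2(e^v,e^{v'})\le K(R,Q)/n.\tag{6}$$
*If the posterior gives mass at least $\alpha$ to $\{h(f,f_0)\le\varepsilon\}$, then*
$$\big(E_Qh^2(e^v,f_0)\big)^{1/2}\le\varepsilon+\big(1+\sqrt{\log(1/\alpha)}\big)/\sqrt n.\tag{7}$$

**Proof.** Inequality (5) is Theorem 3.2 for (4). It implies (6) because $\chi(u)\ge(e^{u/2}-1)^2$.

For (7), let $R$ be $Q$ conditioned on $h(f_W,f_0)\le\varepsilon$, so that $K(R,Q)\le\log(1/\alpha)$. The law of $T$ is unchanged, whence $E_Rh^2(e^v,f_W)=E(\sqrt T-1)^2\le1/n$. Now use (6) and the triangle inequality. □

Fix an integer $\ell\ge1$ and a number $t\in(0,1]$. Partition $I$ into cells of volume $\delta$ and put $q=n\delta$. For a finite list $Y$ of points of $I$ define
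$$\Lambda_Y(\tau)=\log E_Q\exp\Big(\tau\sum_{y\in Y}\big(v(y)-E_Qv(y)\big)\Big),\qquad\tau\ge0.$$
This function is finite, smooth and convex, with $\Lambda_Y(0)=\Lambda_Y'(0)=0$.

**Definition** (*soft list*). The list $Y$ is soft for $Q$ if $\Lambda_Y(2\ell)>tq$.

Adding to the data a list that is not soft moves the posterior very little. The next theorem says that a concentrated posterior has few soft lists. Both terms of (1) come from it.

**Theorem 4.2.** *Suppose $E_Qh^2(e^v,f_0)\le4\varepsilon^2$, where $1/\Gamma\le f_0\le\Gamma$ and $n\varepsilon^2\ge1$, and suppose $tq\ge1$. Independently for each cell $j$, let $Y_j$ consist of a fixed number $m_j\le q$ of independent uniform points of that cell. Then*
$$E\,\#\{j:Y_j\text{ is soft for }Q\}\le C\,n\varepsilon^2\min(\sigma,q),$$
*where $C$ depends only on $\Gamma$, $\ell$ and $t$.*

We prove this in the Appendix, and turn to the main lower bound.

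**Theorem 4.3.** *Let $\mathscr B$ be a ball of $BV$, let $\alpha\in(0,1)$, and let $\ell\ge1$ be an integer. There are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $\sigma\in[1,\infty]$, $1\le L\le n^{\ell/(2d+2)}$ and $\Pi\in\mathscr G_L(\sigma)$, some $w\in\mathscr B$ satisfies*
$$a_n\big(\Pi,\ w,\ c\,L^{-1/((2d+2)\ell)}\,r_n(\sigma)\big)\le\alpha .$$

**Proof.** A continuous Gaussian process on $I$ has bounded variance, so we may assume $\sigma<\infty$. Put
$$\varepsilon=2c\,L^{-1/((2d+2)\ell)}r_n(\sigma),$$
and suppose that $a_n(\Pi,w,\varepsilon/2)>\alpha$ for all $w\in\mathscr B$. Constants implied by $\lesssim$ and $\asymp$ will depend only on $d,\mathscr B,\alpha,\ell$, and not on $c$.

*Step 1: a finite family of densities.* For an integer $N$ chosen below, let $M=\ell N$ and divide $I$ into cubic cells of side $1/M$. Thus $\delta=M^{-d}$. The cells form $M^{d-1}$ rows parallel to the first axis. Split each row into $\ell$ groups of $N$ cells.

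A configuration $\theta$ selects one cell from every group. The union $U_\theta$ of the selected cells has volume $1/N$, and $\mathrm{TV}(1_{U_\theta})\le2d\ell$. With $w_*$ the center of $\mathscr B$, put
$$f_\theta=(1-\eta/N)f_{w_*}+\eta1_{U_\theta}.$$
Up to an additive constant, $\log f_\theta$ equals
$$w_*+\log\big(1+\eta(1-\eta/N)^{-1}1_{U_\theta}/f_{w_*}\big).$$
Since $BV$ is a Banach algebra, we can fix $\eta\in(0,1/2]$ so that this function lies in $\mathscr B$ for all $N$ and $\theta$. Fix $\Gamma$ with $1/\Gamma\le f_\theta\le\Gamma$ for all $N$ and $\theta$, and set
$$t=\frac{\eta^2}{100\,\Gamma},\qquad N=\Big\lfloor\frac t{16\ell\varepsilon^2}\Big\rfloor .$$
Then $\varepsilon^2\le t/(16M)$, and for large $n$ we have $M\asymp\varepsilon^{-2}$ and $q\asymp n\varepsilon^{2d}$. Since $r_n(\sigma)\ge n^{-1/(2d+1)}$, the restriction on $L$ makes $q$ exceed a fixed positive power of $n$ for large $n$.

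Replace each Gaussian component of $\Pi$ by its multilinear interpolant on a fine grid. Interpolation does not increase the maximal variance or the supremum norm, and the interpolants converge uniformly. The likelihoods are dominated by the integrable variable $e^{2n\|W\|_\infty}$. By dominated convergence and Fatou's lemma, we may therefore assume that all components have finite rank and that, for each of the finitely many $\theta$,
$$E_{f_\theta}\Pi\big(h(f,f_\theta)\le\varepsilon\mid X_1,\dots,X_n\big)>\alpha.\tag{8}$$

*Step 2: coupling the samples.* Draw multinomial counts with total $n$, giving probability $\eta\delta$ to each group and $1-\eta/N$ to a base category. Draw the base points from $f_{w_*}$. In every cell $j$, independently draw a uniform list $Y_j$ whose length is the count of its group.

Let $X^\theta$ consist of the base points and the lists in the cells selected by $\theta$. Up to order, $X^\theta$ is a sample of size $n$ from $f_\theta$. Each group count has mean at most $q/2$. So all group counts are at most $q$, except with probability at most $ne^{-q/6}\le\alpha/4$.

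Let $b=C_1q\min(\sigma,q)$, with $C_1$ a large constant. Call a pair consisting of a configuration $\theta$ and a row *good* if, for some component of $\Pi$, the extended posterior $Q_\theta$ given $X^\theta$ satisfies:

(i) the integral of $(E_{Q_\theta}e^{v/2}-\sqrt{f_\theta})^2$ over the row is at most $t\delta$;

(ii) at most $b$ unselected cells of the row carry a list that is soft for $Q_\theta$.

Fix $\theta$. By (8), with probability at least $\alpha/4$ the group counts are at most $q$ and the posterior mass in (8) is at least $\alpha/2$. The posterior is a mixture of the component posteriors, so one of these then has mass at least $\alpha/2$ on the same set. Take the first such component. By (7), $E_{Q_\theta}h^2(e^v,f_\theta)\le4\varepsilon^2$ for large $n$.

Condition on the counts, the base points and the selected lists, and choose the row uniformly. The integral in (i) has mean at most $4\varepsilon^2/M^{d-1}\le t\delta/4$. The unselected lists are still independent and uniform. By Theorem 4.2, the number in (ii) has mean
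$$\lesssim n\varepsilon^2\min(\sigma,q)/M^{d-1}\le q\min(\sigma,q).$$
For $C_1$ large, each condition thus fails with conditional probability at most $1/4$. Hence the pair is good with probability at least $\alpha/8$.

By averaging, we can fix all the random points, a row, and the selections outside that row, so that at least $\alpha N^\ell/8$ of the remaining configurations are good. Among them, a family $\Theta$ of at least $\alpha N^\ell/(8L)$ use the same component.

*Step 3: comparing two configurations.* For $\theta\in\Theta$, let $A_\theta$ be the $\ell$ selected cells of the row and let $B_\theta$ be the cells counted in (ii). We claim that for distinct $\theta,\theta'\in\Theta$,
$$A_\theta\cap B_{\theta'}\ne\emptyset\quad\text{or}\quad A_{\theta'}\cap B_\theta\ne\emptyset.\tag{9}$$

Suppose not. Let $Y$ be the concatenation of the lists in $A_{\theta'}\setminus A_\theta$. There are at most $\ell$ of these, and none is soft for $Q_\theta$. Hölder's inequality gives $\Lambda_Y(2)\le tq$. Let $R$ be $Q_\theta$ tilted by $\exp\sum_{y\in Y}v(y)$. By convexity,
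$$K(R,Q_\theta)=\Lambda_Y'(1)-\Lambda_Y(1)\le\Lambda_Y(2)\le tq.$$

The measure $R$ is given by (4) with the sum taken over the union of $X^\theta$ and $X^{\theta'}$, the coefficient $n$ being unchanged. This description is symmetric in $\theta$ and $\theta'$, so also $K(R,Q_{\theta'})\le tq$.

By (6) and (i), the functions $\sqrt{f_\theta}$ and $\sqrt{f_{\theta'}}$ are within $4\sqrt{t\delta}$ in $L_2$ of the row. But $|f_\theta-f_{\theta'}|=\eta$ on some cell of the row, so the squared distance is at least $\eta^2\delta/(4\Gamma)=25t\delta$. This proves (9).

*Step 4: counting.* We use the set-pair inequality of Tuza (1987), whose proof is short. Mark each cell of the row independently with probability $1/(b+1)$. The event that all of $A_\theta$ and none of $B_\theta$ is marked has probability at least $e^{-1}(b+1)^{-\ell}$. By (9) these events are disjoint. Therefore $\#\Theta\le e(b+1)^\ell$, and $N\lesssim L^{1/\ell}q\min(\sigma,q)$.

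In terms of $\varepsilon$, and for $c\le1/2$, this reads
$$1\lesssim L^{1/\ell}\min\{n\sigma\varepsilon^{2d+2},\ n^2\varepsilon^{4d+2}\}\le(2c)^{2d+2}.$$
This is a contradiction for small $c$. □

**Remark.** With $L=\ell=1$, the theorem says that no sequence $\Pi_n\in\mathscr G(\sigma_n)$ contracts on a ball at a rate $o(r_n(\sigma_n))$. If $L$ grows polynomially in $n$, a large $\ell$ gives the same exponent up to an arbitrarily small loss.

**Remark.** When $w_*=0$, the densities $f_\theta$ are finite mixtures of uniform densities on subintervals of $I$. For $d=1$ they have at most $2\ell$ jumps. So for a single Gaussian prior in one dimension, the lower bound already holds over step densities with two jumps.

**Theorem 4.4.** *Let $\Pi$ be the prior (2), with $\mu$ continuous, and assume* (A1), (A2) *and* (T). *For every ball $\mathscr B$ of $BV$ and every $\gamma>1/(2d+2)$,*
$$\inf_{w\in\mathscr B}a_n(\Pi,w,n^{-\gamma})\to0.$$
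*Moreover, every $w$ in a dense $G_\delta$ subset of $BV$ satisfies $\liminf_na_n(\Pi,w,n^{-\gamma})=0$ for all such $\gamma$.*

**Proof.** By (A2) we may take $W_0$ continuous. If $\max_j\beta_j\le n^{2/\kappa_2}$, obtain $\beta'$ by rounding each coordinate down to a multiple of $n^{-4/\kappa_1}$. Otherwise put $\beta'=0$. Let $W'(x)=\mu(x)+W_0(\beta'x)$. The law $\Pi'$ of $f_{W'}$ belongs to $\mathscr G_L(\sigma)$, with $\sigma$ fixed by (A1) and $L$ polynomial in $n$.

Given $\beta$ with $\max_j\beta_j\le n^{2/\kappa_2}$, the process $W-W'$ has standard deviation $O(n^{-4})$. Its canonical metric is Hölder, with a constant polynomial in $n$. Dudley's bound gives $E\|W-W'\|_\infty=O(n^{-4}\sqrt{\log n})$. By Borell's inequality and (T), the event
$$G=\{\|W-W'\|_\infty\le n^{-2}\}$$
has $\Pr(G^c)\le2e^{-n^2}$ for large $n$.

Regard both posteriors as laws of $(\beta,W_0)$. Both marginal likelihoods are at least $e^{-Cn}$ for every sample, since $\Pr(G,\ \|W\|_\infty\le C')\ge1/2$ for some $C'$. If $f_w\le\Gamma$, the expected contribution of $G^c$ to either marginal likelihood is at most $2\Gamma^ne^{-n^2}$. So $G^c$ has vanishing expected mass under both posteriors.

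On $G$ the ratio of the two likelihoods lies between $e^{-2/n}$ and $e^{2/n}$, and $h(f_W,f_{W'})\le2n^{-2}$. Consequently, uniformly on $\mathscr B$,
$$a_n(\Pi,w,n^{-\gamma})\le a_n(\Pi',w,n^{-\gamma}+2n^{-2})+o(1).$$
Theorem 4.3, with $\ell$ large and $\alpha$ arbitrary, gives the first assertion.

The map $w\mapsto a_n(\Pi,w,\varepsilon)$ is upper semicontinuous on $BV$. Hence the set of $w$ with $a_n(\Pi,w,n^{-\gamma})<\alpha$ for some $n\ge m$ is open. It is dense by the first assertion. Intersect over $m$ and over rational $\alpha>0$ and $\gamma>1/(2d+2)$, and apply Baire's theorem. □

## 5. Upper bounds for logistic Gaussian process priors

We now show that (1) is attained. The prior places its large variance on a set too small to receive observations. That set still enters the normalizing constant. Through this constant it gives the wavelet coefficients a law with a sharp peak and a long range of exponential decay.

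**Theorem 5.1.** *For every sequence $\sigma_n\in[2,\infty]$ there are priors $\Pi_n\in\mathscr G(\sigma_n)$ that contract at rate $r_n(\sigma_n)\log^2n$ on every ball of $BV$.*

**Proof.** We may assume $\sigma=\sigma_n\le n^{1/(2d+1)}$. Put $\rho=r_n(\sigma)=(n\sigma)^{-1/(2d+2)}$ and choose $J$ with $2^{-J}\le\rho^2<2^{1-J}$. Let $b$ be the largest power of two not exceeding $\sigma/2$, and put
$$D=2^{Jd},\qquad q=n/D,\qquad p=D/b.$$
Then $J\asymp\log n$ and
$$p\asymp n\rho^2,\qquad(bq)^{-1/2}\asymp\rho,\qquad q\rho\gtrsim1.\tag{10}$$

*Step 1: the process.* Let $\varphi_1,\dots,\varphi_D$ be the Haar basis of the functions that are constant on dyadic cubes of side $2^{-J}$, normalized to take values in $\{0,\pm1\}$. At any point, $O(J)$ of them are nonzero. Split the indices into $p$ blocks $B$ of size $b$. Take independent standard normal variables $\xi_i$ and $\zeta_B$, and put
$$u=q^{-1/2}\sum_i\xi_i\varphi_i .$$

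Choose disjoint intervals $E_{B,\eta}\subset[0,1]$, indexed by the blocks and by the sign vectors $\eta\in\{-1,1\}^B$. Give them a common length $\lambda$ and total length $n^{-2}$. Define a process $Z$ on $[0,1]$ by
$$Z=\sqrt b\,\langle\eta,\xi_B\rangle+b\zeta_B+m\quad\text{on }E_{B,\eta},\qquad Z=0\quad\text{elsewhere}.$$
The constant $m$ is determined by $\lambda2^be^m=(1-n^{-2})e^{b^2}/n$. With braces denoting the fractional part, let
$$W(x)=u(x)+Z(\{2^Jx_1\}).$$
Its standard deviation is at most $O(\sqrt{J/q})+\sqrt2\,b\le\sigma$ for large $n$. We make its paths continuous in Step 5.

*Step 2: the effective prior.* Summing over the sign vectors gives $\int_0^1e^Z=(1-n^{-2})(1+g)$, where
$$g=\frac1n\sum_Be^{U_B},\qquad U_B=T_B+b\zeta_B+b^2,\qquad T_B=\sum_{i\in B}\log\cosh(\sqrt b\,\xi_i).$$
Since $u$ is constant on the dyadic cubes, $f_W(x)=f_u(x)f_Z(\{2^Jx_1\})$. It follows that
$$h^2(f_W,f_u)=2-2\int_0^1\sqrt{f_Z}\le2(n^{-2}+g).\tag{11}$$

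With probability $1-O(1/n)$, uniformly on a ball, no observation has $\{2^Jx_1\}$ in one of the intervals. The likelihood is then proportional to $(1+g)^{-n}\prod_kf_u(X_k)$. So the posterior of $(\xi,\zeta)$ is the posterior in the model $f_u$ under the prior $\widetilde\Pi$ obtained by weighting the standard normal law by $(1+g)^{-n}$.

Let $\nu$ be the standard normal law weighted by $\exp(-\sum_BU_B)$ and normalized. Under $\nu$ the $\xi_i$ are independent with density
$$\pi(y)\propto e^{-y^2/2}/\cosh(\sqrt b\,y).$$
In particular $\nu(\sqrt b\,|\xi_i|>y)\lesssim e^{-y}$. Given $\xi$, the $U_B$ are independent $N(T_B,b^2)$. Also $d\widetilde\Pi=\omega\,d\nu/E_\nu\omega$, where, because $e^{U_B}\le ng$ and $p\le n/2$,
$$\omega=e^{\sum_BU_B}(1+g)^{-n}\le n^p(1+g)^{-n/2}.\tag{12}$$

*Step 3: prior mass.* Let $w$ range over a ball. Let $w_j$ be obtained by averaging $w$ over dyadic cubes of side $2^{-j}$, and write $w_J=\sum_i\vartheta_i\varphi_i$. The Poincaré inequality on cubes gives $\|w-w_j\|_1\lesssim2^{-j}$. Therefore
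$$|\vartheta_i|\lesssim1,\qquad\sum_{i\text{ at level }j}|\vartheta_i|\lesssim2^{j(d-1)},\qquad\|w-w_J\|_2^2\lesssim2^{-J}.\tag{13}$$
Put $\xi^0=\sqrt q\,\vartheta$. Since $2^{J(d-1)}\asymp p/q$, (10) and (13) give
$$|\xi^0|^2+\sqrt b\,\|\xi^0\|_1\lesssim p\log n.$$

Consider the event
$$A=\{\sqrt b\,\|\xi-\xi^0\|_\infty\le3\log n,\ \ |U_B|\le1\text{ for all }B\}.$$
The cube $\{\sqrt b\,\|y\|_\infty\le3\log n\}$ has probability at least $1/2$ under $\pi^{\otimes D}$. On it $|y|^2\le9p\log^2n$, and so
$$\prod_i\frac{\pi(y_i+\xi_i^0)}{\pi(y_i)}\ge\exp\big(-|y|^2-|\xi^0|^2-\sqrt b\,\|\xi^0\|_1\big)\ge e^{-Cp\log^2n}.$$
Next, $0\le T_B\le\sqrt b\,\|\xi_B\|_1\le b|\xi_B|$. Hence
$$\nu(|U_B|\le1\text{ for all }B\mid\xi)\ge(Cb)^{-p}e^{-|\xi|^2}.$$
On $A$ we have $|\xi|^2\lesssim p\log^2n$ and $\omega\ge e^{-4p}$. Together these bounds give $E_\nu[\omega1_A]\ge e^{-Cp\log^2n}$. With (12) we obtain
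$$\widetilde\Pi(A)\ge e^{-Cp\log^2n},\qquad\frac{d\widetilde\Pi}{d\nu}\le e^{Cp\log^2n}(1+g)^{-n/2}.\tag{14}$$

On $A$, $\|u-w_J\|_\infty\lesssim\rho\log^2n$. Thus $u-w$ is uniformly bounded and $\|u-w\|_2\lesssim\rho\log^2n$. For uniformly bounded $u$ and $w$, both divergences in Theorem 3.1(a) are $O(\|u-w\|_2^2)$. So (a) holds for $\widetilde\Pi$ with $\varepsilon_n=C_2\rho\log^2n$ and $C_2$ large.

*Step 4: the sieve.* Let $k=\lceil6n\varepsilon_n^2/\log n\rceil$. Let $F_n$ be the set where $g\le24\varepsilon_n^2$, $\|\xi\|_\infty\le n$, and at most $k$ indices have $\sqrt b\,|\xi_i|>3\log n$. By (14) and the tail bound under $\nu$,
$$\widetilde\Pi(F_n^c)\le e^{Cp\log^2n}\big(e^{-6n\varepsilon_n^2}+Cne^{-n}+n^{-k}\big)\le e^{-5n\varepsilon_n^2}.$$

On $F_n$, replace the small coordinates of $\xi$ by zero and round the at most $k$ others to multiples of $1/n$. This changes $u$ by $O(\varepsilon_n)$ in supremum norm and leaves $e^{O(k\log n)}$ possible functions. So (b) and (c) hold as well. Theorem 3.1 gives contraction of $f_u$ and posterior concentration on $F_n$. By (11), $f_W$ contracts at the same rate.

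*Step 5: continuous paths.* For fixed $n$, replace $W(x)$ by the average of $W$ over the points of $I$ within distance $r$ of $x$. The resulting Gaussian process $W^r$ is continuous, and its maximal variance and supremum norm are no larger than those of $W$. As $r\to0$ it converges to $W$ off finitely many hyperplanes.

By dominated convergence, $h(f_{W^r},f_W)\to0$ for every $(\xi,\zeta)$, and the posteriors of $(\xi,\zeta)$ converge in total variation for almost every sample. Neither statement involves the true density, and the sample densities are uniformly bounded over a ball. We may thus choose $r=r(n)$ so small that contraction persists for all true densities bounded by $n$. This choice serves every ball. □

For bounded variance, the logarithmic factor can be removed and a familiar fixed prior suffices.

**Theorem 5.2.** *Let $W$ be centered with covariance $e^{-|x-y|}$. The law of $f_W$ contracts at rate $n^{-1/(2d+2)}$ on every ball of $BV$.*

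**Proof.** We follow the method of van der Vaart and van Zanten (2008). Put $\rho=n^{-1/(2d+2)}$. The process is Matérn of smoothness $1/2$. Its reproducing kernel Hilbert space consists of restrictions of functions in the Sobolev space $H^{(d+1)/2}(\mathbb R^d)$. Moreover,
$$-\log\Pr(\|W\|_\infty<\rho)\lesssim\rho^{-2d}=n\rho^2$$
by van der Vaart and van Zanten (2011, Lemma 3).

Extend $w$ by zero and mollify it at scale $\rho^2$, obtaining $\tilde w$. Then $\tilde w$ is bounded and $\|w-\tilde w\|_2\lesssim\rho$. A derivative of $\tilde w$ of order $m\ge1$ has $L_1$ norm $O(\rho^{2-2m})$ and supremum norm $O(\rho^{-2m})$. Its squared $L_2$ norm is therefore $O(\rho^{2-4m})$. By interpolation, $\|\tilde w\|_{H^{(d+1)/2}}^2\lesssim\rho^{-2d}$.

The Cameron–Martin inequality now gives $\Pr(\|W-\tilde w\|_\infty<\rho)\ge e^{-Cn\rho^2}$. As in Step 3 above, this yields Theorem 3.1(a) with $\varepsilon_n$ a large multiple of $\rho$. Sets satisfying (b) and (c) are supplied by Theorem 2.1 of van der Vaart and van Zanten (2008), applied at the zero function. □

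**Remark.** This prior satisfies (A1), (A2) and (T), with $H$ a point mass. So the exponent in Theorem 4.4 is exact.

**Remark.** For $d=1$ the minimax rate on a ball of $BV$ is the classical $n^{-1/3}$. Up to logarithms, a standard deviation of order $n^{1/3}$ is necessary and sufficient for a Gaussian prior to reach it.

For $d\ge2$, keep only the levels with $2^j\le\varepsilon^{-2}$, and at level $j$ only the coefficients exceeding $2^j\varepsilon^2$ in absolute value. By (13), each retained level contributes squared error $O(\varepsilon^2)$ and $O(\varepsilon^{-2(d-1)})$ coefficients. The Hellinger entropy is thus at most $\varepsilon^{-2(d-1)}$ up to logarithms. By Birgé (1983), the minimax rate is at most $n^{-1/(2d)}$ up to logarithms, as it is in white noise (del Álamo et al., 2021). Theorem 4.3 shows that every continuous Gaussian prior, and every mixture of polynomially many, misses it by a power of $n$.

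**Remark.** The prior of Theorem 5.1 depends on $n$ and is not centered. Its purpose is to establish the sharpness of (1). We do not know how much of the factor $\log^2n$ is needed when $\sigma_n\to\infty$.

## Appendix A

*Proof of Theorem 4.2.* Implied constants depend only on $\Gamma$, $\ell$ and $t$.

*Step 1: the exceptional set.* Put
$$s(x)^2=E_Q(v(x)-\log f_0(x))^2,\qquad S=\{x:s(x)>c_0/2\}.$$
The second part of (3) gives $E_Q(e^{v(x)/2}-\sqrt{f_0(x)})^2\gtrsim\min(s(x)^2,1)$. Also $e^v\le2f_0+2(e^{v/2}-\sqrt{f_0})^2$. Hence
$$|S|+\int_{S^c}s^2+\int_SE_Qe^v\lesssim\varepsilon^2.\tag{A.1}$$
The first part of (3) gives $E_Qe^{\pm2v(x)}\lesssim1$ for $x\notin S$.

The expected number of lists meeting $S$ is at most $q|S|/\delta\lesssim n\varepsilon^2$. It remains to count the set $\mathscr J$ of cells whose lists are soft and avoid $S$.

*Step 2: the bound $n\varepsilon^2q$.* The centered sum defining $\Lambda_Y$ has $L_2(Q)$ norm at most $\sum_{y\in Y}s(y)$. If this is at most $c_0/(2\ell)$, then (3) gives $\Lambda_Y(2\ell)\le\log2\le tq$, and $Y$ is not soft. By the Markov and Cauchy–Schwarz inequalities,
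$$E\#\mathscr J\lesssim\sum_jE\Big(\sum_{y\in Y_j\setminus S}s(y)\Big)^2\le\frac{q^2}\delta\int_{S^c}s^2\lesssim n\varepsilon^2q.$$
The remaining steps prove $E\#\mathscr J\lesssim n\varepsilon^2\sigma$.

*Step 3: few directions have small posterior variance.* Let $\Sigma$ be the covariance matrix of $z$ under $Q$. Integration by parts gives
$$E_Q[(z-E_Qz)\nabla V^\top]=\mathrm{Id},\qquad E_Q[\nabla V\nabla V^\top]=E_Q\nabla^2V.$$
The matrix Cauchy–Schwarz inequality then gives the Cramér–Rao bound
$$\Sigma^{-1}\preceq E_Q\nabla^2V\preceq\mathrm{Id}+n\int_I\psi\psi^\top E_Qe^v.$$

Let $P$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalue at most $1/(2\sigma)$, and let $r$ be its rank. Take the trace against the positive semidefinite matrix $P\Sigma$ to get
$$r\le\frac r2+n\int_I\langle P\Sigma\psi,\psi\rangle E_Qe^v.$$
Off $S$, use $\langle P\Sigma\psi,\psi\rangle\le\operatorname{Var}_Qv\le s^2$ and $E_Qe^v\lesssim1$. On $S$, use $\langle P\Sigma\psi,\psi\rangle\le(\sigma^2+1)/(2\sigma)\le\sigma$. By (A.1) and the definition of $P$,
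$$r\lesssim n\varepsilon^2\sigma,\qquad|(\mathrm{Id}-P)\psi(x)|^2\le2\sigma s(x)^2.\tag{A.2}$$

*Step 4: a soft list produces a localized shift.* Let $j\in\mathscr J$. By convexity, $\Lambda_{Y_j}'(2\ell)>tq/(2\ell)$. Choose $\tau\in(0,2\ell)$ with $\Lambda_{Y_j}'(\tau)=tq/(2\ell)$. Let $R$ be $Q$ tilted by $\exp(\tau\sum_{y\in Y_j}v(y))$. Then $R$ is log-concave, and
$$K(R,Q)=\tau\Lambda_{Y_j}'(\tau)-\Lambda_{Y_j}(\tau)\le tq.$$
Put $\Delta_j=E_Rv-E_Qv$. This function depends on no list other than $Y_j$. By the choice of $\tau$ and by (5),
$$\frac1q\sum_{y\in Y_j}\Delta_j(y)=\frac t{2\ell},\qquad\Delta_j=\text{const}+\langle\psi,a_j\rangle,\quad|a_j|^2\le2tq,\tag{A.3}$$
where $a_j=(E_R\xi-E_Q\xi,\,0)$.

Let $\Phi(u)=\sqrt{1+u^2}-1$. This function is convex and at most $\min(u^2,|u|)$. We claim that
$$\int_{S^c}\Phi(\Delta_j)\lesssim\delta.\tag{A.4}$$
Take the coupling in (5) and fix $x\notin S$. Write
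$$Z=v'(x)-v(x),\qquad\kappa=E[e^{v(x)}\chi(Z)],\qquad s'=\|v'(x)-\log f_0(x)\|.$$
By (5) it suffices to show $\Phi(EZ)\lesssim\kappa$. We use the inequality $\chi(u)\gtrsim u^2/(1+|u|)$.

If $s'\le4/c_0$, then $EZ^2\lesssim1$. Two applications of Cauchy–Schwarz give
$$(E|Z|)^2\lesssim\kappa\,E\big[e^{-v(x)}(1+|Z|)\big]\lesssim\kappa.$$

If $s'>4/c_0$, then (3) and Chebyshev's inequality show that, with probability at least $1/2$,
$$|v'(x)-\log f_0(x)|\ge c_0s'\quad\text{and}\quad|v(x)-\log f_0(x)|\le1.$$
On this event $|Z|\ge3c_0s'/4\ge3$ and $e^{v(x)}\gtrsim1$. So $\kappa\gtrsim s'\gtrsim|EZ|$. This proves (A.4).

*Step 5: counting the shifts.* For a function $g$ on $I$, define a vector indexed by the cells by
$$\hat g(i)=\frac1q\sum_{y\in Y_i\setminus S}g(y).$$
Since $m_i\le q$ and $\Phi(0)=0$, Jensen's inequality and (A.4) give, on the event $j\in\mathscr J$,
$$E\Big[\sum_{i\ne j}\Phi(\hat\Delta_j(i))\,\Big|\,Y_j\Big]\le\frac1\delta\int_{S^c}\Phi(\Delta_j)\lesssim1.$$
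Also $\hat\Delta_j(j)=t/(2\ell)$ and $u^2=2\Phi(u)+\Phi(u)^2$. So there is a constant $C_3$ such that $|\hat\Delta_j|\le C_3$ with conditional probability at least $1/2$. Let $\mathscr J'$ be the set of $j\in\mathscr J$ for which this holds. Then $E\#\mathscr J\le2E\#\mathscr J'$.

Let $O$ be the orthogonal projection onto the space of vectors $\hat g$ with $g=\text{const}+\langle\psi,Pa\rangle$ for some $a$. Its rank is at most $r+1$. Let $F$ be the linear map sending $a$ to $\hat g$ with $g=\langle(\mathrm{Id}-P)\psi,a\rangle$. By (A.1) and (A.2), its Hilbert–Schmidt norm satisfies
$$E\|F\|_{HS}^2\le\frac1\delta\int_{S^c}|(\mathrm{Id}-P)\psi|^2\lesssim\frac{\sigma\varepsilon^2}\delta.$$

By (A.3), $\hat\Delta_j-Fa_j$ lies in the range of $O$. Let $\mathbf e_j$ be the $j$th coordinate vector. Every $j\in\mathscr J'$ satisfies
$$\frac t{2\ell}=\langle O\mathbf e_j,\hat\Delta_j\rangle+\langle(\mathrm{Id}-O)\mathbf e_j,Fa_j\rangle\le C_3|O\mathbf e_j|+\sqrt{2tq}\,|F^\top(\mathrm{Id}-O)\mathbf e_j|.$$
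Squaring and summing over $j$ gives
$$\#\mathscr J'\lesssim r+1+q\|F\|_{HS}^2.$$
The expectation of the right side is $O(n\varepsilon^2\sigma)$, which completes the proof. □
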